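# On the number of evaluations needed to compute a policy function that is known up to a constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a strongly concave stochastic dynamic program can be solved efficiently once a small basis for its optimal policy function is available. Cost is the number of evaluations of the return function, the basis functions and their derivatives. With an infinite horizon the answer is negative in the worst case. There are smooth problems with interior solutions and dimension polynomial in $1/(1-\beta)$ on which every randomized method needs $2^{1/(1-\beta)}$ evaluations, even if it can evaluate the optimal policy itself up to an additive constant vector. For each fixed discount factor $\beta$ the worst-case cost is superpolynomial. With a finite horizon the answer is positive, provided that solutions are uniformly interior, the maximands in the Bellman equation have bounded third derivatives, and the error of the basis is below an inverse polynomial threshold. If only second derivatives are controlled, the finite horizon problem is again intractable, even with an exponentially accurate basis.

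Keywords: Stochastic dynamic programming, policy function, projection methods, information-based complexity

JEL Classification Numbers: C61, C63

## 1 Introduction

Projection methods (Judd [8]) commonly write the policy function as a combination of a few basis functions and search for the coefficients. They rest on the expectation that a concave problem becomes manageable once a good basis has been found. Maldonado and Svaiter [12] pointed out that only asymptotic results supported such methods. For Bellman iteration they proved that $n$ steps give a policy error of order $\beta^{n/2}$, assuming a bounded and strongly concave return. However, if each shock has $B$ successors, $n$ exact steps at one state involve $B^n$ histories. Can a good basis for the policy remove this cost?

We will show that in general it cannot. For every $\beta\in(0,1)$, $n\ge1$ and $k\ge2$ we construct smooth, strongly concave problems, of dimension polynomial in $nk\beta^{-n}$, on which

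$$\text{accuracy }\tfrac13\beta^{n/2}\quad\text{requires}\quad k^n\text{ evaluations.}$$

This holds even if the method can evaluate the optimal policy at any state, up to one unknown additive constant. It then has a small basis whose span contains the policy exactly. For fixed $\beta$, the exponent $n$ is asymptotically the number of iterations prescribed by [12].

The infinite horizon is essential to this example. For finite horizon problems with uniformly interior solutions and bounded third derivatives, we give a method of polynomial cost. Its error at a given state is at most the error of the basis, provided that the latter is below an explicit threshold. We also show that the regularity assumption cannot be dropped.

Santos and Vigo-Aguiar [16] bound the error of grid methods, whose cost is exponential in the dimension. Santos [15] uses Euler residuals to bound the error of a given policy, which leaves open the cost of finding one with small residuals. The complexity of dynamic programming without concavity is studied by Chow and Tsitsiklis [5], Rust [14] and Bray [3]. For convex multistage problems, the upper bounds of Shapiro and Nemirovski [17] and Lan and Zhou [10] are exponential in the horizon and use no basis. Liang et al. [11] use a basis with exogenous shocks, under conditions on how the dynamics transports it.

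The closest lower bounds we know are those of Du et al. [6], Weisz et al. [18] and Kane et al. [9]. They show that linear representations of optimal policies or values do not make general Markov decision problems tractable. Their examples are not concave programs, and they conceal a good action or path among exponentially many. In our examples shocks are exogenous and every locally optimal plan is optimal. We know of no earlier lower bound for concave problems with a basis for the policy.

Section 2 fixes the model and the measure of cost. Section 3 states the lower bound and two complementary upper bounds. Section 4 treats finite horizons, and Section 5 concludes. All proofs are in the appendix.

## 2 The framework

The endogenous state lies in a compact convex set $X\subset\mathbb R^l$ of diameter $D$. The shock lies in a compact subset $Z$ of a Euclidean space and has a Feller transition function $Q$. At $(x,z)$ the agent chooses the next state $y\in\Gamma(x,z)\subset X$ and receives $F(x,y,z)$. The discount factor is $\beta\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. The first two hypotheses are those of [12].

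**Hypothesis 1.** $\Gamma$ is continuous with nonempty compact values, and $\Gamma(\cdot,z)$ has a convex graph for each $z$.

**Hypothesis 2.** $F$ is bounded and continuous, and for some $\eta>0$ the function $F(x,y,z)+\frac\eta2|x|^2$ is concave in $(x,y)$.

The value function $v$ is the fixed point of the Bellman operator

$$TV(x,z)=\max_{y\in\Gamma(x,z)}\Big\{F(x,y,z)+\beta\int V(y,z')\,Q(z,dz')\Big\}.$$

Given a continuous $v_0$ that is concave in $x$, put $v_j=T^jv_0$. Let $\phi$ and $\phi_j$ be the maximands for $V=v$ and $V=v_j$, and let $g$ and $g_j$ be their maximizers.

**Lemma 2.1** (Maldonado and Svaiter [12]) *Under Hypotheses 1 and 2, $T$ maps concave functions to strongly concave functions of modulus $\eta$. Hence, for $y\in\Gamma(x,z)$,*

$$\phi(x,g(x,z),z)-\phi(x,y,z)\ge\frac{\beta\eta}{2}|y-g(x,z)|^2,\tag{1}$$

*and likewise for $\phi_j$ and $g_j$ when $j\ge1$. Moreover, for $j\ge1$,*

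$$\|g-g_j\|\le\Big[\frac2\eta\Big(\frac{\|F\|}{1-\beta}+\|v_0\|\Big)\Big]^{1/2}\beta^{j/2}.\tag{2}$$

A *method* is an adaptive, possibly randomized procedure. It knows $X$, $Z$, $\Gamma$, $\beta$ and the constants in the hypotheses. It learns about $F$ and the basis through *calls*. A call names a feasible triple $(x,y,z)$. It returns the values there of $F$ and of all basis functions, with all their existing derivatives in $(x,y)$.

In the lower bounds the method also knows $Q$, and computation between calls is free. These bounds therefore cover collocation, Galerkin and least squares methods, time iteration and policy gradient methods, with any rule for selecting the points.

## 3 The main result

**The main theorem** *Let $\beta\in(0,1)$, and let $n\ge1$ and $k\ge2$ be integers. There is a finite family of problems with common $X$, $Z$, $Q$ and $\beta$, satisfying Hypotheses 1 and 2 with $\eta=1$, for which the following holds.*

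*(a) $\Gamma\equiv X$, the set $Z$ is finite, each $Q(z,\cdot)$ is uniform on $B$ points, and $\|F\|\le13n/(1-\beta)$. The functions $F$, $v$ and $g$ are $C^\infty$ in the endogenous variables, and $g$ stays at distance at least $r>0$ from the boundary of $X$. A fixed polynomial in $nk\beta^{-n}$ bounds $l$, $B$, $D$, $1/r$, the first three derivatives of $F$ and $v$, and the first two derivatives of $g$.*

*(b) $0\in X$, and $\theta=g(0,z)$ does not depend on $z$. Let the basis consist of the constant functions and*

$$\gamma(x,z)=g(x,z)-\theta .$$

*For every method that makes fewer than $k^n$ calls, there is a problem in the family on which, with probability at least $9/10$, its output $\hat y$ satisfies*

$$|\hat y-g(x,z)|>\tfrac13\beta^{n/2}\qquad\text{for all }(x,z)\in X\times Z.$$

Two choices of the parameters are of particular interest.

- Take $\beta=1-1/n$ with $n\ge2$, and $k=2$. Then $\beta^n\ge1/4$, so all the data are polynomial in $1/(1-\beta)$. Accuracy $1/6$ requires $2^{1/(1-\beta)}$ calls.
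- Fix any $\beta$, and take $k=\lceil\beta^{-n}\rceil$ and $\varepsilon=\beta^{n/2}/3$. All the data are polynomial in $1/\varepsilon$. Accuracy $\varepsilon$ requires $(3\varepsilon)^{-2n}$ calls, and $n$ grows like $\log(1/\varepsilon)$.

The construction attaches a random direction to each history of shocks. The direction of a history can be detected only after those of $k$ successors are known, and $\theta$ points along the direction of the empty history. This part adapts to a tree the chains of hidden directions of Nemirovski and Yudin [13] and Woodworth and Srebro [19].

Such a tree alone would not suffice, because the optimal policy would move slightly along each hidden direction and $\gamma$ would disclose it. We therefore let the current choice of $\theta$ change the returns on all the other coordinates, so as to cancel those movements exactly. This choice is in turn made profitable by the future. The cancellation at each date relies on the same cancellation at later dates, which is why we need an infinite horizon.

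The exponent in the theorem is nearly optimal.

**Theorem 3.1** *Assume Hypotheses 1 and 2. Let $F$ be differentiable with $|\nabla F|\le L$, and let each $Q(z,\cdot)$ be known and supported on at most $B\ge2$ points. Let $N\ge1$ be such that the right side of (2), with $v_0=0$ and $j=N$, is at most $\varepsilon/2$. Then $g$ can be computed within $\varepsilon$ at any given state, without a basis, using at most*

$$2B^N\left\lceil\Big(\frac{16LD}{\beta(1-\beta)\eta\varepsilon^2}\Big)^2\right\rceil\quad\text{calls.}$$

**Remark** In the family of the main theorem, with $\varepsilon=\beta^{n/2}/3$, one can take $N=n+O(\log(n+1))$, where the constant depends only on $\beta$. Fix $\beta$ and $n$, and let $k\to\infty$. The construction gives $B=\Theta(k)$ and $L=O(\sqrt B)$. So the least number of calls lies between $\Omega(B^n)$ and $O(B^{N+1})$, with or without access to $\gamma$.

A lower bound of this kind has to count evaluations of the basis, as the next result shows.

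**Proposition 3.2** *Assume Hypotheses 1 and 2, and let $F$ be differentiable with $|\nabla F|\le L$. Let $\Pi$ be a finite set of feasible Borel policies that contains $g$ and can be evaluated at no cost. For any state and any integers $I,H\ge1$, there is a method that uses $IH$ gradients of $F$ and at most $IH$ draws from $Q$, and whose output satisfies*

$$E|\hat y-g(x,z)|^2\le\frac{4}{\beta\eta(1-\beta)}\Big[LD\sqrt{\frac{2\ln|\Pi|}{I}}+\|F\|\beta^H\Big].$$

In our family the logarithm of the number of possible constants $\theta$ is at most $l$. Thus a polynomial amount of information about $F$ suffices to estimate the policy. The cost lies in searching among the candidates.

## 4 Robustness of policy approximation with a finite horizon

Consider dates $t=0,\dots,H-1$ and a discount factor $\beta\in(0,1]$. The compact convex state sets $X_t\subset\mathbb R^l$ have diameter at most $D$. The data $\Gamma_t(x,z)\subset X_{t+1}$ and $F_t$ satisfy Hypotheses 1 and 2 with a common $\eta$. The terminal value $V_H$ is known, continuous and strongly concave with modulus $\eta$. Let $W$ bound $|V_H|$ and every $|F_t|$. In this section

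$$\phi_t(x,y,z)=F_t(x,y,z)+\beta\int V_{t+1}(y,z')\,Q(z,dz'),$$

and $V_t$ and $G_t$ are its maximum and its maximizer over $y\in\Gamma_t(x,z)$. As in Lemma 2.1, $\phi_t$ is strongly concave in $y$ with modulus $\beta\eta$.

**Hypothesis 3.** There are $r,M>0$ such that, for all $t,x,z$, the set $\Gamma_t(x,z)$ contains the ball of radius $r$ about $G_t(x,z)$, and $\phi_t(x,\cdot,z)$ is $C^3$ on $\Gamma_t(x,z)$ with second and third derivatives of norm at most $M$.

**Hypothesis 4.** The basis at date $t$ forms the columns of a Borel $l\times K$ matrix $\Phi_t(x,z)$ of operator norm at most one. There are $0<\delta\le R$ and unknown vectors $\theta_t$ with $|\theta_t|\le R$ and $\|\Phi_t\theta_t-G_t\|\le\delta$.

Nothing is assumed about how well the basis approximates value functions, or best responses to suboptimal policies. Let $\kappa$ be the largest integer with $2^\kappa\le(1+\kappa R^2/\delta^2)^K$. Then $1\le\kappa=O(K\log(2KR/\delta))$.

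**Theorem 4.1** *Assume Hypotheses 1 to 4, and suppose that*

$$16\kappa H\delta^2\le r^3,\qquad 2^{14}\,l^{3/2}M^3\kappa^2H^2\,\delta\le(\beta\eta)^3.\tag{3}$$

*For any initial state $(x,z)$ and any $p\in(0,1)$, there is a method whose output satisfies $|\hat y-G_0(x,z)|\le\delta$ with probability at least $1-p$. It needs only values of $F_t$ and $\Phi_t$ and draws from $Q$. Their number is polynomial in $l$, $K$, $H$, $M$, $W$, $1/(\beta\eta)$, $1/\delta$ and $\log(2+R+D+1/p)$.*

The arithmetic work is also polynomial, apart from projections onto the feasible sets and their inner parallel sets.

The reason for the result is as follows. An error $e$ in later policies produces an error $O(e^2)$ in the value. Inequality (1) converts this into a current policy error $O(e)$, and the constants compound from date to date. A bounded third derivative improves the last bound to $O(e^{4/3})$, which stops the compounding when $e$ is small. Grill et al. [7] exploit second order errors in a related way in regularized planning.

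**Remark** Take a stationary problem, with $H=N+1$ and $V_H=v_0=-\frac\eta2|x|^2$. Then $G_t=g_{N-t}$. Suppose that the Bellman iterates satisfy Hypothesis 3, and that the basis approximates all of $g_0,\dots,g_N$ as in Hypothesis 4 and (3). Then $g(x,z)$ can be computed at polynomial cost, with error at most $\delta$ plus the bound (2). By the main theorem, regularity and exact representation of the limit alone do not suffice.

**Theorem 4.2** *Let $n\ge2$ and $0<\delta\le1/100$. There is a family of finite horizon problems with $\beta=\eta=1$ and $H=O(n\log(n/\delta))$ that satisfies Hypotheses 1, 2 and 4. A polynomial in $n$ bounds $l$, $K$, $R$, $D$, $W$ and the first two derivatives of every $F_t$. For any given $z$, every method making fewer than $2^n$ calls misses $G_0(0,z)$ by more than $1/10$, with probability at least $9/10$, on some problem of the family.*

Taking $\delta=2^{-n}$ for large $n$ gives $H=O(n^2)$. So Hypothesis 3 cannot be replaced by bounds on the first two derivatives of the return.

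## 5 Conclusions

Strong concavity turns an accurate value function into an accurate policy. It does not turn an exact basis for the policy into an efficient method. In the worst case over smooth infinite horizon problems, the number of Bellman iterations in [12] remains asymptotically the exponent of the cost. Polynomial cost is recovered when the finite horizon problems are regular and the basis approximates all their policies well enough.

The lower bounds concern problems of growing dimension, with a basis that depends on the problem and is accessed through evaluations. They rule out a polynomial guarantee for any general purpose method that is simply given a good basis for the policy. They do not settle the running time for a fixed explicit basis, such as polynomials of low degree. They also say nothing about bases for the value function.

## A Appendix

### The family of problems

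Fix $\beta$, $n$ and $k$. Put $f_i=\beta^{n-i}$ for $0\le i\le n$, and

$$\sigma=\sum_{j=0}^{n-1}\beta^j,\qquad \tau=\frac{\beta^n}{32\sigma},\qquad B=\Big\lceil\frac{4k}\tau\Big\rceil,\qquad d=\Big\lceil\frac{32}{\tau^2}\ln(60nBk^n)\Big\rceil .$$

Then $\beta^n/(32n)\le\tau\le1/32$, and

$$\beta f_{i+1}=f_i,\qquad 16\tau\sum_{i<n}f_i=\tfrac12\beta f_0.\tag{4}$$

*Shocks.* Let $Z=\{1,\dots,B\}^n$. The successor of $z=(z_1,\dots,z_n)$ is $(z_2,\dots,z_n,b)$, with $b$ uniform. Write $z[i]$ for the word formed by the last $i$ letters of $z$. Thus $z[0]$ is the empty word $\emptyset$.

*States.* A state $x$ consists of a block $x^0$ and blocks $x^{i,b}$ for $1\le i\le n$ and $1\le b\le B$. Each block lies in the unit ball of $\mathbb R^d$, whose norm we denote by $|\cdot|_2$. This defines $X$, with $l=d(1+nB)$. We use the norm

$$|x|^2=f_0|x^0|_2^2+\sum_{i=1}^n\frac{f_i}B\sum_{b=1}^B|x^{i,b}|_2^2,$$

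which is the standard one after the coordinates are rescaled.

*Hidden directions.* A problem is specified by a unit vector $s_\omega\in\{\pm d^{-1/2}\}^d$ for each word $\omega$ of length at most $n$. Define, for $1\le i\le n$,

$$a_0=s_\emptyset\cdot x^0,\quad a_i=s_{z[i]}\cdot x^{i,z_n},\qquad m_0=s_\emptyset\cdot y^0,\quad m_i=\frac1B\sum_b s_{z[i-1]b}\cdot y^{i,b}.$$

These numbers lie in $[-1,1]$. Each $m_i$ is the conditional expectation of the next period's $a_i$.

*Scalar functions.* Let $h_1$ be the convolution of $\max\{u-2,0\}$ with a fixed smooth even density supported in $[-1,1]$. Put $h(u)=\tau h_1(u/\tau)$. Then $h$ is smooth, convex and nonnegative, $0\le h'\le1$, and $h^{(j)}=O(\tau^{1-j})$ for $j\ge1$. Also

$$h(u)=0\ \text{ for }u\le\tau,\qquad h(u)\ge u-2\tau,\ \text{ with equality for }u\ge3\tau.\tag{5}$$

Let $u_n=0$. For $i=n-1,\dots,0$ let

$$u_i(a)=\min_{m\in\mathbb R}\Big\{(n-i)h(a-m)+\tfrac12m^2+u_{i+1}(m)\Big\},\tag{6}$$

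and let $\rho_i(a)$ be the minimizer.

**Lemma A.1** *The functions $u_i$ and $\rho_i$ are smooth. Each $u_i$ is convex and nonnegative, with $u_i(0)=0$ and $0\le u_i'\le n-i$. For $a\le1$,*

$$0\le\rho_i(a)\le\max\{a-\tau,0\},\qquad a-\rho_i(a)<3\tau.\tag{7}$$

*Moreover $0\le\rho_i'\le1$, and $u_i''$, $u_i'''$ and $\rho_i''$ are $O(n^2\tau^{-2})$.*

**Proof:** We use backward induction. Put $A=(n-i)h$ and $C(m)=\frac12m^2+u_{i+1}(m)$. Since $C''\ge1$, the minimizer $\rho=\rho_i(a)$ is the unique solution of

$$A'(a-\rho)=C'(\rho),$$

and it is smooth in $a$. The common value of the two sides is $u_i'(a)$, which therefore lies in $[0,n-i]$. Convexity, nonnegativity and $u_i(0)=0$ follow from (6).

The function $C'$ is strictly increasing and $C'(0)=0$, so $\rho\ge0$. If $\rho>0$, then $h'(a-\rho)>0$, so $a-\rho>\tau$. This proves the first part of (7). In particular $\rho<1$ when $a\le1$, so $C'(\rho)<1+(n-i-1)$. Hence $h'(a-\rho)<1$, which proves the second part.

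Differentiating the first order condition gives $\rho'=A''/(A''+C'')$ and $u_i''=A''(1-\rho')$. Differentiating again gives

$$u_i'''=A'''(1-\rho')^3+C'''\rho'^3,\qquad (A''+C'')\rho''=A'''(1-\rho')^2-C'''\rho'^2 .$$

Thus $\|u_i'''\|\le n\|h'''\|+\|u_{i+1}'''\|$, and the remaining bounds follow. ∎

*The return function.* Let $\Lambda=1+2u_0'(1/2)$, so that $1\le\Lambda\le3n$. Take $\Gamma\equiv X$ and

$$F(x,y,z)=-\tfrac12|x|^2+\Lambda a_n-\sum_{i=0}^{n-1}f_i\Big[(n-i)\,h(a_i-m_{i+1})+\Lambda\,h\big(m_{i+1}-a_i+16\tau h(m_0)\big)\Big].\tag{8}$$

Because $h$ is convex and nondecreasing, each bracket is convex in $(x,y)$. So Hypotheses 1 and 2 hold with $\eta=1$. As in the inverse problems of Boldrin and Montrucchio [2], the solution can be checked directly in the Bellman equation.

**Lemma A.2** *Up to an additive constant, the value function is*

$$w(x,z)=-\tfrac12|x|^2+\sum_{i=0}^nf_i\,[\Lambda a_i-u_i(a_i)].$$

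*The optimal choice $y=g(x,z)$ is*

$$y^0=\tfrac12s_\emptyset,\qquad y^{i+1,b}=\rho_i(a_i)\,s_{z[i]b}\quad(0\le i<n).\tag{9}$$

**Proof:** Applying (5) twice gives

$$h\big(m_{i+1}-a_i+16\tau h(m_0)\big)\ge m_{i+1}-a_i+16\tau m_0-32\tau^2-2\tau.\tag{10}$$

The Cauchy–Schwarz and Jensen inequalities give

$$\int w(y,z')\,Q(z,dz')\le\sum_{i=0}^nf_i\Big[\Lambda m_i-\tfrac12m_i^2-u_i(m_i)\Big].\tag{11}$$

Insert (10) in (8) and add $\beta$ times (11). By (4), the terms linear in $m_1,\dots,m_n$ cancel. For a constant $c$ we obtain

$$\begin{aligned}F+\beta\!\int\! w\,dQ\le{}&c-\tfrac12|x|^2+\Lambda\sum_{i=0}^nf_ia_i+\beta f_0\Big[\tfrac\Lambda2m_0-\tfrac12m_0^2-u_0(m_0)\Big]\\&-\sum_{i<n}f_i\Big[(n-i)h(a_i-m_{i+1})+\tfrac12m_{i+1}^2+u_{i+1}(m_{i+1})\Big].\end{aligned}$$

By the choice of $\Lambda$, the first bracket is largest at $m_0=1/2$. By (6), the bracket of index $i$ is at least $u_i(a_i)$, with equality at $m_{i+1}=\rho_i(a_i)$. Thus the right side is at most $w(x,z)+c'$, for a constant $c'$.

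The point (9) is feasible by (7). It has $m_0=1/2$ and $m_{i+1}=\rho_i(a_i)$, and it gives equality in (11). Also $h(1/2)=1/2-2\tau\ge7/16$. By (7), the argument of the outer $h$ in (10) then exceeds $-3\tau+7\tau$, so (10) is an equality too.

Therefore $Tw=w+c'$, and $v=w+c'/(1-\beta)$. The maximizer is unique by (1). ∎

### Proof of the main theorem

*Part (a).* We have $|x|^2\le\sum_i f_i\le\min\{n+1,1/(1-\beta)\}$. The two outer values of $h$ in each bracket of (8) are at most $2$ and $5/2$. With $\Lambda\le3n$, this gives $\|F\|\le13n/(1-\beta)$.

Each block of (9) has norm at most $1-\tau$, so we can take $r=\tau\sqrt{f_0/B}$. The linear forms $a_i$ and $m_i$ have norm at most $\sqrt{B/f_0}$. The derivative bounds now follow from (8) and Lemmas A.1 and A.2, since $1/\tau$, $B$ and $d$ are polynomially bounded in $nk\beta^{-n}$.

*Part (b).* By (7) and (9), $\theta=g(0,z)$ has first block $s_\emptyset/2$ and all other blocks zero. The function $\gamma$ has first block zero, and its other blocks are those in (9).

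Choose the vectors $s_\omega$ independently and uniformly. It suffices to prove the probability bound for this random problem and a deterministic method. We may assume that the output lies in $X$, since projection onto $X$ does not increase the error.

View the words as a tree in which $\omega b$ is a child of $\omega$. At any stage of the computation, make the following definitions.

- A word of length $n$ is *marked* if it has been the shock $z$ of some call, including the current one.
- A shorter word is *marked* if at least $k$ of its children are marked.
- A word is *revealed* if it or one of its ancestors is marked. Otherwise it is *hidden*.

The children of a revealed word are revealed. A hidden word has fewer than $k$ revealed children, because any such child must itself be marked. By induction, a marked word of length $i$ has at least $k^{n-i}$ marked descendants of length $n$. Since there are fewer than $k^n$ calls, $\emptyset$ stays hidden throughout.

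We now run the method with modified answers. At a call $(x,y,z)$, delete from (8) each bracket whose word $z[i]$ is hidden, and replace $h(m_0)$ by zero in the other brackets. In $\gamma$, set the blocks $(i+1,b)$ to zero whenever $z[i]$ is hidden. Return the values and derivatives of the resulting functions.

These answers involve only the vectors of revealed words. The next call, and the set of words that it reveals, are determined by the previous answers. Hence, conditionally on the past of the modified run, the hidden vectors remain independent and uniform. If $s$ is one of them and $\xi$ is a block of the current call or of the output, Hoeffding's inequality gives

$$P\big(|s\cdot\xi|>\tau/4\big)\le2e^{-d\tau^2/32}.$$

A call involves at most $nB+n+2\le3nB$ inner products in the forms $a_i$ and $m_i$. Let $\mathcal E$ be the event that all such products with hidden vectors, and also $s_\emptyset\cdot\hat y^0$, are at most $\tau/4$ in absolute value. By the choice of $d$,

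$$P(\mathcal E^c)\le6nBk^ne^{-d\tau^2/32}\le\tfrac1{10}.$$

On $\mathcal E$, at every call we have $|m_0|\le\tau/4$, so $h(m_0)$ vanishes near the point called. If $z[i]$ is hidden, then

$$|a_i|\le\frac\tau4,\qquad |m_{i+1}|\le\frac kB+\frac\tau4\le\frac\tau2 .$$

By (5) and (7), both the bracket of index $i$ in (8) and $\rho_i(a_i)$ vanish near that point. So the modified answers equal the true ones, derivatives included.

By induction on the calls, the true and modified runs coincide on $\mathcal E$. Their output satisfies, for every $(x,z)$,

$$|\hat y-g(x,z)|\ge\sqrt{f_0}\,\big|\hat y^0-\tfrac12s_\emptyset\big|_2\ge\beta^{n/2}\Big(\frac12-\frac\tau4\Big)>\frac{\beta^{n/2}}3 .\qquad∎$$

### Proof of Theorem 3.1

Maximize $J=E\sum_{t=0}^N\beta^tF(x_t,x_{t+1},z_t)$ over the convex set of feasible contingent plans starting at the given state. Use the Hilbert norm $(E\sum_{t=0}^N\beta^t|x_{t+1}|^2)^{1/2}$.

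In this norm the set has diameter at most $D/\sqrt{1-\beta}$. By Cauchy–Schwarz, the gradient of $J$ has norm at most $2L/\sqrt{1-\beta}$. One gradient costs at most $\sum_{t\le N}B^t\le2B^N$ calls.

After $I$ steps, the projected subgradient method with averaging [13] gives a plan whose value is within $2LD/((1-\beta)\sqrt I)$ of the maximum. Take for $I$ the ceiling in the statement. The gap is then at most $\beta\eta\varepsilon^2/8$.

The maximum of $J$ is $\phi_N(x,g_N(x,z),z)$, and a plan with first choice $x_1$ is worth at most $\phi_N(x,x_1,z)$. By (1), $|x_1-g_N(x,z)|\le\varepsilon/2$. Now apply (2). ∎

### Proof of Proposition 3.2

In round $i\le I$, hold a probability vector $p_i$ on $\Pi$ and draw a new path of shocks. Let $\mathbf x^\pi$ be the path of states generated by $\pi$, and put $\bar{\mathbf x}_i=\sum_\pi p_i(\pi)\mathbf x^\pi$. Let $J_i$ be the discounted return over the first $H$ periods on this path of shocks. Define

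$$\ell_i(\pi)=\nabla J_i(\bar{\mathbf x}_i)\cdot(\mathbf x^\pi-\bar{\mathbf x}_i).$$

This takes $H$ gradients of $F$. We have $\sum_\pi p_i(\pi)\ell_i(\pi)=0$ and $|\ell_i|\le2LD/(1-\beta)$. Choosing $p_i$ by exponential weights [4, Theorem 2.2], and using concavity, gives

$$\sum_i\big[J_i(\mathbf x^g)-J_i(\bar{\mathbf x}_i)\big]\le\sum_i\ell_i(g)\le\frac{2LD}{1-\beta}\sqrt{2I\ln|\Pi|}.$$

Given the earlier rounds, $\bar{\mathbf x}_i$ is a feasible contingent plan by Hypothesis 1. Let $y_i$ be its first choice. By (1), the conditional expectation of the $i$-th term on the left is at least

$$\frac{\beta\eta}2|y_i-g(x,z)|^2-\frac{2\|F\|\beta^H}{1-\beta}.$$

Take $\hat y=I^{-1}\sum_iy_i$ and apply Jensen's inequality. ∎

### Proof of Theorem 4.1

The method fits policies backward in time using simulated returns, as in Bagnell et al. [1]. It selects the fitting points with the restart device of Yin et al. [20]. Put

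$$e=4\delta\sqrt\kappa,\qquad \Delta=HMe^2,\qquad \zeta=(He^2)^{1/3},\qquad I=\Big\lceil\frac M{\beta\eta}\ln\Big(2+\frac{2D}\delta\Big)\Big\rceil .$$

Conditions (3) say that $\zeta\le r$ and $4\sqrt l\,M\zeta^2\le\beta\eta\delta$.

*Step 1: simulated values.* Suppose that feasible Borel policies $\pi_j$ satisfy $\|\pi_j-G_j\|\le e$ for $t<j<H$. Start at $(x,z)$ at date $t$, choose $y$, and then follow these policies. Let $\mathcal R$ be the discounted return, including the terminal value. Telescoping gives

$$\phi_t(x,y,z)-E\mathcal R=E\sum_{j=t+1}^{H-1}\beta^{j-t}\big[V_j(x_j,z_j)-\phi_j(x_j,x_{j+1},z_j)\big].$$

Since $G_j$ is an interior maximizer, each bracket lies in $[0,Me^2/2]$. The bias is therefore at most $\Delta/2$. Also $|\mathcal R|\le(H+1)W$. By Hoeffding's inequality, the mean of

$$S=\Big\lceil8(H+1)^2W^2\Delta^{-2}\ln(2/p')\Big\rceil$$

independent simulations is within $\Delta$ of $\phi_t(x,y,z)$, except with probability at most $p'$.

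*Step 2: from values to a choice.* Let $Y$ be the set of points whose closed $r$-ball lies in $\Gamma_t(x,z)$. It is compact and convex, and it contains $G_t(x,z)$. Suppose that the values of $\phi_t(x,\cdot,z)$ that we use are accurate to $\Delta$. At a point of $Y$, central differences with step $\zeta$ give each partial derivative with error at most

$$\frac{M\zeta^2}6+\frac\Delta\zeta\le2M\zeta^2 .$$

The map $y\mapsto\operatorname{proj}_Y(y+\nabla_y\phi_t/M)$ fixes $G_t(x,z)$ and is a contraction with modulus $1-\beta\eta/M$. Apply it $I$ times with the estimated gradients. The resulting point is at distance at most

$$De^{-I\beta\eta/M}+\frac{2\sqrt l\,M\zeta^2}{\beta\eta}\le\delta$$

from $G_t(x,z)$, where in this display alone $e$ is the base of the natural logarithm. We call this point the *label* of $(x,z)$. It uses $2lI$ estimated values.

*Step 3: fitting.* For $1\le t<H$, keep a finite list $\mathcal C_t$ of states, initially empty. Put $\lambda=\delta^2/R^2$ and

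$$A_t=\lambda\,\mathrm{Id}+\sum_{s\in\mathcal C_t}\Phi_t(s)^\top\Phi_t(s).$$

Call a state $s$ *covered* if $\Phi_t(s)A_t^{-1/2}$ has operator norm at most one. Only uncovered states will be added to $\mathcal C_t$. Such an addition multiplies $\det A_t$ by $\det(\mathrm{Id}+\Phi_tA_t^{-1}\Phi_t^\top)>2$. Hence $2^{|\mathcal C_t|}\le(1+|\mathcal C_t|/\lambda)^K$, and so $|\mathcal C_t|\le\kappa$ at all times.

Given labels $y_s$ for $s\in\mathcal C_t$, let $\hat\theta_t$ minimize

$$\mathcal L(\vartheta)=\lambda|\vartheta|^2+\sum_{s\in\mathcal C_t}|\Phi_t(s)\vartheta-y_s|^2 .$$

If each label is within $\delta$ of $G_t(s)$, then

$$(\theta_t-\hat\theta_t)^\top A_t(\theta_t-\hat\theta_t)=\mathcal L(\theta_t)-\mathcal L(\hat\theta_t)\le(1+4\kappa)\delta^2 .$$

Let $\pi_t(s)$ be the projection of $\Phi_t(s)\hat\theta_t$ onto $\Gamma_t(s)$. At every covered state,

$$|\pi_t(s)-G_t(s)|\le\big(1+\sqrt{1+4\kappa}\big)\delta\le e.\tag{12}$$

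*Step 4: the method.* A *pass* runs through $t=H-1,\dots,1$. At each date it labels the states of $\mathcal C_t$, using the policies already fitted for later dates, and then fits $\pi_t$. Finally it labels the initial state and outputs that label.

If a simulation needs $\pi_j$ at an uncovered state, that state is added to $\mathcal C_j$ and a new pass begins with fresh draws. There are at most $H\kappa$ passes, and each estimates at most $2lIH\kappa$ values. Take $p'=p/(2lIH^2\kappa^2)$.

For the analysis, couple each pass with an ideal pass that uses the same draws and lists. The ideal pass follows $G_j$ at uncovered states and is never interrupted. Conditionally on all its earlier estimates being accurate to $\Delta$, Step 2 and (12) show that the policies it uses are within $e$ of optimal at every state. Step 1 then applies to its next estimate.

A union bound shows that, with probability at least $1-p$, every ideal pass outputs a point within $\delta$ of $G_0(x,z)$. The last actual pass meets no uncovered state, so it equals its ideal pass. The total number of calls and draws is $O(lIH^3\kappa^2S)$. This is polynomial as claimed, since $M\ge\beta\eta$. ∎

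### Proof of Theorem 4.2

Take the family of the main theorem with discount factor $\alpha=1-1/n$ and $k=2$. Put $\mu_t=\alpha^{t/2}$. Define an undiscounted problem by

$$X_t=\mu_tX,\quad \Gamma_t\equiv X_{t+1},\quad F_t(x,y,z)=\alpha^tF\Big(\frac x{\mu_t},\frac y{\mu_{t+1}},z\Big),\quad V_H=-\tfrac12|x|^2 .$$

Hypotheses 1 and 2 hold with $\eta=1$. The bounds on $F_t$ and its first two derivatives are at most twice those of $F$.

Let $v_j$ and $g_j$ be the Bellman iterates of the original problem, starting from $v_0=-\frac12|x|^2$. Backward induction gives

$$V_t(x,z)=\alpha^tv_{H-t}(x/\mu_t,z),\qquad G_t(x,z)=\mu_{t+1}\,g_{H-1-t}(x/\mu_t,z).$$

By (2), $\|g_j-g\|\le C\alpha^{j/2}$ with $C=O(n^{3/2})$. For $j=0$ this follows instead from $D=O(\sqrt n)$. The rescaling exactly offsets this rate, so at every date

$$\big|G_t(x,z)-\mu_{t+1}\gamma(x/\mu_t,z)-\mu_{t+1}\theta\big|\le C\alpha^{H/2}.$$

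Choose $H=O(n\log(n/\delta))$ so that the right side is at most $\delta$. Since $|\gamma|\le\sqrt n$, Hypothesis 4 holds in orthonormal coordinates with

$$\Phi_t=\frac1{2\sqrt n}\big[\,\mu_{t+1}\gamma(x/\mu_t,z)\ \big|\ \mathrm{Id}\,\big],\qquad K=l+1,\qquad R=3\sqrt n .$$

Each call to the new problem can be answered with one call to the original problem. Let $\hat y$ be the output of a method making fewer than $2^n$ calls. By the main theorem, on some problem $|\hat y/\mu_1-\theta|>1/6$ with probability at least $9/10$. Since $\gamma(0,z)=0$ and $\mu_1\ge1/\sqrt2$, on that event

$$|\hat y-G_0(0,z)|>\frac1{6\sqrt2}-\delta>\frac1{10}.\qquad∎$$
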